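# The Loadability Margin Required by the Newton Method in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far the known convergence conditions for the power flow of dc microgrids can be improved. We consider master-slave grids with constant power generators and loads and without resistive loads, solved from flat start in current mismatch form. Suppose that the operating voltages are within $\epsilon$ of 1 pu and that the grid remains solvable when all powers are multiplied by $1+m$. For radial grids and $\epsilon\to0$, the margin $m$ needed to guarantee that Newton's method finds the operating point is $(20/e+o(1))\epsilon^2$, whatever the size of the grid. Below this value we construct feeders on which the method converges to a wrong solution. For meshed grids the threshold is still of order $\epsilon^2$. The approximated Newton method can produce negative voltages with a much larger margin, of order $\epsilon/\log(1/\epsilon)$.

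## I. Introduction

A dc microgrid typically contains generators and loads whose converters hold a constant power. Its power flow is therefore non-linear and may have several positive solutions, of which only one is stable in the long term [1], [2]. Newton's method is usually started with all voltages at 1 pu, in the expectation that it will find this operating point when the true voltages are close to nominal.

Garcés [3] supported this expectation with Kantorovich's theorem. He also analyzed an approximated method, which keeps the Jacobian of the first iteration. Let $\alpha$ be the largest power in absolute value and $\rho$ the supremum norm of the impedance matrix. Without resistive loads, his condition for Newton's method requires $\alpha\rho<0.229$. Since $\alpha\rho\le1/4$ implies solvability [4], [5], it only covers grids that can carry over 9% more power. It also ignores cancellation between generators and loads.

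In this paper we ask how much margin is really needed when the operating voltages are within a small distance $\epsilon$ of 1 pu. For one master node and constant power terminals, the answer on radial grids is $(20/e+o(1))\epsilon^2$. We construct feeders that defeat the method below this value, and prove that no radial grid defeats it above. The guarantee puts no bound on $\alpha\rho$, the number of nodes or the ratios between conductances. It extends to meshed grids with a constant that we do not compute. A second construction shows that no margin of order $\epsilon^2$ keeps the iterates of the approximated method positive.

Further conditions for Newton's method in dc networks are given in [6], [7]. If all terminals are loads, the monotone Newton theorem [8, Sec. 13.3] gives convergence without any margin, so the difficulty comes from mixing generators and loads. For that case, solvability is characterized in [1], [2], and fixed point solvers are analyzed in [5], [9]. Erratic behavior of Newton's method is well documented in ac grids [10], and a local lower bound on its iteration count is given in [11]. We know of no earlier threshold in terms of voltage deviation and margin. Our main tool is a change of variables modeled on that of Doss and Sussmann for stochastic differential equations [12], [13].

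Section II presents the model and the feeders. Newton's method is studied in Section III and the approximated method in Section IV. A numerical example and the conclusions follow. One technical lemma is proved in the Appendix.

## II. Grid Model

### A. Master-slave operation

Consider nodes $0,\dots,N$, joined by lines of conductance $g_{ij}>0$. The power flow is

$$F_i(v)=\frac{P_i}{v_i}-\sum_j g_{ij}(v_i-v_j)=0,\qquad i=1,\dots,N. \tag{1}$$

We make the following assumptions.

- **A1** The graph is connected.
- **A2** Node 0 is the master, with $v_0=1$. Every other node injects a constant power $P_i$ of either sign. There are no resistive loads.
- **A3** There is a positive solution $a$ at which $-DF(a)$ is positive definite.

The solution in A3 is unique [1]. We call it the *operating point*. The grid is *radial* if its graph is a tree.

**Definition 1.** The grid has *deviation at most* $\epsilon$ if $|a_i-1|\le\epsilon$ for all $i$. It has *margin at least* $m$ if, for some $m'\ge m$, (1) has a positive solution with powers $(1+m')P$.

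Newton's method is $v^{(k+1)}=v^{(k)}-DF(v^{(k)})^{-1}F(v^{(k)})$. The approximated method uses $DF(v^{(0)})$ in every step. Both start from $v^{(0)}=(1,\dots,1)$.

Both methods are invariant under affine changes of variables and constant linear recombinations of the equations. They are also invariant when voltages are scaled by $t$ and powers by $t^2$. In particular, multiplying the powers by $1+m$ is equivalent, for solvability, to dividing the master voltage by $\sqrt{1+m}$.

We also use a standard *persistence* property. If Newton's method converges to a root with non-singular Jacobian, then it converges to the nearby root after any small smooth perturbation of the equations and the initial point. Indeed, finitely many steps depend continuously on the data, and the local convergence theorem then applies.

### B. A family of radial feeders

Fix $0<\epsilon<1/2$ and $\kappa_2,\dots,\kappa_l\in(0,1/2)$, and let $\tau>0$ be small. We use units in which the master voltage and the flat start equal $s=1-\epsilon$.

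The trunk is the path $0,1,\dots,l$, and line $(j-1,j)$ has conductance $\tau^j$. Node 1 injects $\tau\epsilon$. Each node $j\ge2$ injects $\kappa_j(\tau^{j-1}+\tau^j)$ and feeds a leaf that consumes $\kappa_j\tau^{j-1}$, through a line of conductance $\kappa_j\tau^{j-2}$.

Write the leaf voltage as $v_j-\tau y_j$. After adding each leaf equation to that of its trunk node and rescaling, the power flow becomes

$$v_1-v_0+\tau(v_1-v_2)=\frac{\epsilon}{v_1},\qquad y_j=\frac1{v_j-\tau y_j},$$

$$v_j-v_{j-1}+\tau(v_j-v_{j+1})=\kappa_j\left(\frac1{v_j}-\frac{y_j}{v_j(v_j-\tau y_j)}\right),$$

with $v_{l+1}=v_l$. These equations are smooth at $\tau=0$, where they give the *limit feeder*

$$v_1-v_0=\frac{\epsilon}{v_1},\qquad y_j=\frac1{v_j},\qquad v_j-v_{j-1}=\kappa_j\left(\frac1{v_j}-\frac{y_j}{v_j^2}\right). \tag{2}$$

The flat start is $v_j=s$, $y_j=0$.

**Lemma 1.** *For small $\tau$, the feeder satisfies A1–A3 in per unit and has deviation at most $\epsilon+2\epsilon^2$. If (2) has a positive solution with non-singular Jacobian for $v_0=s/\sqrt{1+m}$, then for small $\tau$ the feeder has margin at least $m$.*

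*Proof.* For $v_0=s$, system (2) has the non-singular solution $v_j=y_j=1$, which is $1/(1-\epsilon)$ in per unit. Both solutions persist by the implicit function theorem.

To check A3, apply Gaussian elimination to $-DF$, first to the leaves and then along the trunk from its end. The leaf pivots are $\kappa_j\tau^{j-2}(1+O(\tau))$. The trunk pivots are $\tau^j(1-2\kappa_j+O(\tau))$ for $j\ge2$, and $\tau(1+\epsilon+O(\tau))$ for node 1. All are positive. ∎

## III. Newton Method

**Theorem 1.** *Consider grids satisfying A1–A3.*

1. *Let $0<c<20/e$. For every sufficiently small $\epsilon$ there is a radial grid with deviation at most $\epsilon$ and margin at least $c\epsilon^2$ on which Newton's method converges to a positive solution different from the operating point.*
2. *Let $c>20/e$. There are $\epsilon_0>0$ and $C$, depending only on $c$, with the following property. On every radial grid with deviation at most $\epsilon\le\epsilon_0$ and margin at least $c\epsilon^2$, the Newton iterates are defined and positive, and $\|v^{(k)}-a\|_\infty\le C(2/3)^k$. The convergence is eventually quadratic.*
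3. *There is an absolute constant $c_*$ such that statement 2, with $c=c_*$, also holds for all meshed grids.*

### A. The lower bound

*Proof of statement 1.* Choose $0<\beta<10$ and $n\ge2$ such that

$$5c<\beta^2(1-1/n)^n. \tag{3}$$

Take $l=n+2$, $\kappa_2=\dots=\kappa_{n+1}=1/(2n)$ and $\kappa_l=(1-\beta\epsilon)/2$.

Put $u_0=v_0-s$, $u_j=v_j-1$ and $w_j=y_j-1+u_j$. After a constant recombination of the equations, (2) reads

$$u_1+\frac{\epsilon u_1}{1+u_1}=u_0,\qquad w_j=\frac{u_j^2}{1+u_j},$$

$$(1-2\kappa_j)u_j+5\kappa_ju_j^2+O(|u_j|^3+|u_jw_j|)=u_{j-1}. \tag{4}$$

Now set $u_j=\epsilon^2\xi_j$ for $j\le n+1$, $u_l=\epsilon\xi$ and $w_j=\epsilon^2\pi_j$, and divide the equations by $\epsilon^2$. The result is smooth at $\epsilon=0$, where it becomes

$$\xi_1=\xi_0,\qquad (1-1/n)\xi_j=\xi_{j-1},\quad \pi_j=0\quad(2\le j\le n+1),$$

$$\beta\xi+\tfrac52\xi^2=\xi_{n+1},\qquad \pi_l=\xi^2. \tag{5}$$

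*Margin.* The master voltage $s/\sqrt{1+c\epsilon^2}$ corresponds to $\xi_0\to-c/2$. Then $\xi_{n+1}=-\frac c2(1-1/n)^{-n}$, and by (3) the quadratic in (5) has simple real roots. The implicit function theorem and Lemma 1 give margin at least $c\epsilon^2$.

*First step.* Let $v_0=s$. Linearizing (2) at the flat start gives $u_1=O(\epsilon^2)$ and

$$y_j=(2s-v_j)/s^2,\qquad v_j-v_{j-1}=\kappa_j(1-s^{-2})y_j.$$

Hence the first iterate has

$$u_j=-2\epsilon(\kappa_2+\dots+\kappa_j)+O(\epsilon^2),\qquad w_j=O(\epsilon^2).$$

In particular, $u_l=-2\epsilon+O(\epsilon^2)$.

*Second step.* Denote the second iterate by primes. Linearizing (4) at the first iterate gives $u_1'=O(\epsilon^3)$ and

$$w_j'=(2u_j+O(\epsilon^2))u_j'-u_j^2+O(\epsilon^3),$$

$$(1-2\kappa_j+10\kappa_ju_j+O(\epsilon^2))u_j'=u_{j-1}'+5\kappa_ju_j^2+O(\epsilon^3).$$

Thus, in the rescaled variables, the second iterate has a finite limit as $\epsilon\to0$. This limit satisfies $\xi_{n+1}\ge0$ and

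$$\xi=-\frac{10+\xi_{n+1}}{10-\beta}\le-\frac{10}{10-\beta}\le-\frac{2\beta}5.$$

*Remaining steps.* Apply Newton's method to (5), with $\xi_0=0$, from this limit. One step sets every $\xi_j$ to zero. The variable $\xi$ follows the scalar Newton iteration for $\beta\xi+\frac52\xi^2=0$, starting to the left of the vertex. It converges to the simple root $-2\beta/5$, whereas the operating point is $\xi=0$.

Persistence, first in $\epsilon$ and then in $\tau$, transfers this behavior to the feeder. The excess $2\epsilon^2$ in the deviation is absorbed by starting with a slightly larger $c$. ∎

*Remark 1.* The failure survives small changes of all the data. For $\beta$ near 10, the method returns about $1-3\epsilon$ pu at node $l$, while the true voltage is about $1+\epsilon$ pu.

### B. Estimates given by the margin

We turn to statements 2 and 3. From now on $\epsilon$ is small, and $C$, $O(\cdot)$ and $o(1)$ are uniform over all grids. Let $\tilde a$ be a positive solution with powers $(1+m)P$, where $m\ge c\epsilon^2$. Define functions on the nodes by

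$$s=1/a,\qquad d=a^2-\tilde a^2/(1+m).$$

The value of $d$ at the master is $d_0=m/(1+m)$. After replacing $\epsilon$ by $\epsilon/(1-\epsilon)$ and decreasing $c$ slightly, we may assume

$$|s-1|\le\epsilon,\qquad d_0\ge c\epsilon^2,\qquad c>20/e>7.$$

Equations hold at the nodes $i\ne0$, and $u|_0$ denotes a value at the master. In a sum over the neighbors $j$ of $i$, we write $u$ for the value at $i$, $\hat u$ for the value at $j$, and $\delta u=\hat u-u$. With $\gamma=g_{ij}s\hat s$, define

$$Lu=-\sum\gamma\,\delta u,\qquad \Gamma(u,w)=\sum\gamma\,\delta u\,\delta w,\qquad \Gamma(u)=\Gamma(u,u),$$

$$\sigma=\sum\gamma\hat s^{-2}(\delta s)^2,\qquad J=L-\sigma.$$

Direct substitution gives, for $v=a(1+x)$,

$$a\sum g_{ij}(v-\hat v)=P(1+x)-s^{-2}\sum\gamma\hat s^{-2}\delta x,\qquad P=s^{-3}\sum\gamma\hat s^{-2}\delta s, \tag{6}$$

$$Ju=-\sum\gamma\hat s^{-2}\big(\delta(s^2u)-2su\,\delta s\big). \tag{7}$$

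On functions that vanish at the master, $J=-\mathrm{diag}(s)DF(a)\mathrm{diag}(s)$. This form of the Jacobian also appears in [14]. By A3, its inverse $G$ is symmetric with non-negative entries. Both $G$ and $L^{-1}$ are taken with value zero at the master.

We use the following elementary facts.

- *Maximum principle.* If $Ju\ge0$ and $u|_0\ge0$, then $0\le GJu\le u$ and $u\ge u|_0$.
- *Comparison.* Let $J'$ be $L$ plus a diagonal term, and suppose that $J'h\ge0$ for some $h>0$. Then $J'u\ge0$ and $u|_0\ge0$ imply $u\ge0$. This follows by considering the minimum of $u/h$.
- *Chain rules.* We have $L(u^2)=2uLu-\Gamma(u)$, and $L\phi(u)\le\phi'(u)Lu$ for convex $\phi$.

Finally, put

$$S=L^{-1}\sigma\ge0,\qquad E=\Gamma(d)+\sigma d^2,\qquad \omega=\sigma\big(d^2+\epsilon^2(1+S)^2\big).$$

**Lemma 2.** *On every grid, $Jd\ge0$ and*

$$d_0e^S\le d\le\tfrac32,\qquad GE\le40d,\qquad G\big(\sigma(1+S)^2\big)\le5d/d_0.$$

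*Consequently $S\le2\log(1/\epsilon)$ and $G\omega\le Cd$. Moreover,*

$$Jd\ge\tfrac14\Gamma(d)+\sigma d^2+\tfrac12\Gamma(s,d^2)-C\epsilon E. \tag{8}$$

*Proof.* Let $r=\tilde a/(a\sqrt{1+m})$, so that $1-r^2=s^2d$. The vector $ar$ solves (1) with a lower master voltage. Thus (6) gives

$$\sum\gamma\hat s^{-2}\big(\delta r-(r-1/r)\,\delta s/s\big)=0.$$

Multiplying by $2r$ and using (7), we obtain $Jd=\sum\gamma\hat s^{-2}(\delta r)^2\ge0$. Hence $d\ge d_0$ and $0<r<1$. Also $d<a^2\le3/2$. Since $L\log d\ge Ld/d\ge\sigma$, we have $d\ge d_0e^S$.

Next, $|\delta r|\ge|\delta(s^2d)|/2$, so

$$Jd\ge\sum\gamma\big(\tfrac12\delta d+d\,\delta s\big)^2-C\epsilon E. \tag{9}$$

Expanding the square and using $2d\,\delta d=\delta(d^2)-(\delta d)^2$ gives (8).

We also have

$$J(d^2)=2d\,Jd+\sigma d^2-\Gamma(d). \tag{10}$$

Combine (9) and (10) with the inequality $(X/2+Y)^2+(X^2-Y^2)/3\ge(X^2+Y^2)/10$. The result is

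$$E/20\le Jd+\tfrac13\big(\Gamma(d)-\sigma d^2\big)\le J(2d-d^2/3).$$

The maximum principle gives $GE\le40d$.

Finally, let $Q(t)=t^2+4t+5$. By convexity,

$$-JQ(S)\ge\sigma\big(Q(S)-Q'(S)\big)=\sigma(1+S)^2. \tag{11}$$

Apply the maximum principle to $5d/d_0-Q(S)$, which vanishes at the master. ∎

The next lemma is the only place where radiality is used directly.

**Lemma 3.** *On a radial grid, every function $w$ satisfies $|G\Gamma(s,w)|\le4\epsilon\,G|Lw|$.*

*Proof.* Fix a node $i$ and let $h=G(i,\cdot)$. Orient the lines away from the master. On each line, $\gamma\,\delta w$ is the sum of $Lw$ over the subtree that the line feeds. In particular, $Lh\ge0$ implies that $h$ is non-decreasing along every path from the master. Moreover,

$$G\Gamma(s,w)(i)=\sum_{\text{lines}}(h+\hat h)\gamma\,\delta s\,\delta w=\sum_{j\neq0} Lw(j)\sum_{\text{path }0\to j}(h+\hat h)\,\delta s.$$

With $t=s-1$, we have $(h+\hat h)\delta s=2\delta(ht)-(t+\hat t)\delta h$. The inner sum is therefore at most $4\epsilon h(j)$ in absolute value. ∎

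The constant $20/e$ enters in the following lemma.

**Lemma 4.** *There is $\eta\in(0,1]$, depending only on $c$, such that every radial grid admits functions $B$ and $U$ with $d/2\le B\le2d$, $0<U\le B$, and*

$$JB\ge\tfrac54\sigma d^2,\qquad JU-5\epsilon\sigma SU\ge\eta\,\omega.$$

*Proof.* With the constant $C$ from (8), put

$$B=d+\tfrac14d^2-\tfrac12G\Gamma(s,d^2)+C\epsilon\,GE.$$

Equations (8) and (10) give $JB\ge\frac54\sigma d^2$. Since $|L(d^2)|\le3Jd+2E$, Lemmas 2 and 3 give $B=d+d^2/4+O(\epsilon d)$.

Choose $c_1\in(20/e,c)$, and put $\lambda=5/(ec_1\epsilon)$ and $\Psi=c_1\epsilon^2e^{S-\lambda d}$. Use convexity, $Ld\ge\sigma d$ and $e^t\ge et$ to obtain

$$-J\Psi\ge\lambda\sigma d\,\Psi\ge5\epsilon\sigma Sd-\frac{25}{ec_1}\sigma d^2.$$

Notice that $25/(ec_1)<5/4$. Define

$$U=B-\Psi-\tfrac16(c-c_1)\epsilon^2Q(S).$$

Then $U|_0>0$. By (11), $JU\ge5\epsilon\sigma Sd+2\eta\omega$, where

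$$2\eta=\min\left\{\frac54-\frac{25}{ec_1},\ \frac{c-c_1}6\right\}.$$

Hence $U>0$. Finally, $U\le d+d^2/4+O(\epsilon d)$ and $\epsilon S=o(1)$. Therefore $5\epsilon\sigma SU\le5\epsilon\sigma Sd+o(1)\omega$. ∎

### C. The equation of the errors

From here to the end of this section, and in the Appendix, subscripts on $x$, $w$, $W$ and $f$ denote iterations. Let $x_k=v^{(k)}/a-1$, and collect the first $T$ errors in $x=(x_1,\dots,x_T)$. By (6), the first $T$ Newton steps are the case $\zeta=1$ of

$$\sum\gamma\hat s^{-2}\big(\delta x-f(s,x)\,\delta s/s\big)=0,\qquad x|_0=0, \tag{12}$$

where

$$f_1=x_1+\frac{x_1+\zeta(s-1)^2}{s^2},\qquad f_k=x_k+\frac{x_k+x_{k-1}^2}{(1+x_{k-1})^2}\quad(k\ge2).$$

The parameter $\zeta\in[0,1]$ will be used for continuation.

The powers may be large and alternate in sign, so we cannot estimate the terms of (12) separately. We remove their first order effect by writing $x=\Phi(s,W)$ at each node, where

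$$s\,\partial_s\Phi=f(s,\Phi),\qquad \Phi(1,w)=w.$$

Put $\vartheta=2/3$ and $\|w\|^2=\sum_k\vartheta^{-k}w_k^2$. Given $K\ge1$, call $W$ *admissible* if $W|_0=0$ and

$$|W_1|\le\sqrt\epsilon,\qquad W_k\ge-\tfrac14,\qquad |W_k|\le2K\vartheta^kd\quad(k\ge2).$$

For each $k\ge1$, abbreviate

$$t=W_k,\qquad r=1+t,\qquad p=1+\frac1{(1+W_{k-1})^2},\qquad q=\frac{W_{k-1}^2}{(1+W_{k-1})^2},$$

with $p=2$ and $q=0$ when $k=1$. Define

$$A_k=\frac t{r^3}\left(\frac t{2r}+pt+q\right),\qquad H_k=\frac1{r^3}\left(\frac{(r+1)(2r^2+1)}{2r}\,t+pt+q\right). \tag{13}$$

**Lemma 5.** *For admissible $W$, the vector $x=\Phi(s,W)$ is defined, with $x_k\ge-1/2$ and $|x_k|\le C\vartheta^k$. If it solves (12), then the following hold, with $\nu=\epsilon+\|W\|$.*

- *(a) $|W_1|\le(1+o(1))\epsilon S$. In particular, $|W_1|<\sqrt\epsilon$.*
- *(b) $|W_k|\le C\vartheta^kG(\sigma\nu^2)$ for $k\ge2$.*
- *(c) On a radial grid, $W_{k+1}=G\big(\sigma(A_k-H_kW_{k+1})\big)+O(\epsilon\vartheta^kd)$ for $1\le k<T$.*

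*The constants depend only on $K$.*

*Proof.* See the Appendix. ∎

A *box* assigns to each $k$ and each node $i\neq0$ a compact interval with 0 in its interior.

**Lemma 6.** *Suppose that a box consists of admissible points. Suppose also that, for all $T$ and $\zeta$, every solution $W$ of (12) in the box lies in its interior. Then the Newton iterates are defined and positive, and $|x_k|\le C\vartheta^k$.*

*Proof.* Fix $T$. The set of $\zeta$ for which the box contains a solution is closed. It contains $\zeta=0$, with $W=0$.

The system is triangular, and its $k$th block is affine in $W_k$. If that block were singular at a solution, the system truncated at $k$ would have a line of solutions. This line would meet the boundary of the box, which is excluded. Thus every block is non-singular, and the set is open by the implicit function theorem. It therefore contains $\zeta=1$.

For $\zeta=1$, the $k$th block is $DF(v^{(k-1)})$ up to invertible diagonal factors. The bounds follow from Lemma 5. ∎

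### D. Convergence

In both cases below we verify the hypothesis of Lemma 6. The box includes the condition $|W_1|\le\sqrt\epsilon$, which is strict for solutions by Lemma 5(a). Eventual quadratic convergence follows because $DF(a)$ is non-singular.

*Proof of statement 3.* Take $K=1$ and the box $|W_k|\le\theta\vartheta^kd$ for $k\ge2$, where $0<\theta\le1/4$. Lemma 5(a) gives $\nu^2\le C(\theta^2d^2+\epsilon^2(1+S)^2)$. By Lemmas 2 and 5(b),

$$|W_k|\le C(\theta^2+1/c)\vartheta^kd,$$

with an absolute constant $C$. Choose $\theta$ small and then $c$ large, so that $C(\theta^2+1/c)<\theta$. ∎

*Proof of statement 2.* Take $K=20/\eta$ and the box

$$-\sqrt\epsilon\,\vartheta^kB\le W_k\le K\vartheta^kB\qquad(k\ge2).$$

For a solution in this box, put $V=G(\sigma(A_k-H_kW_{k+1}))$. By Lemma 5(c), $V=W_{k+1}+O(\epsilon\vartheta^kd)$, and so

$$(J+\sigma H_k)V=\sigma A_k+O(\epsilon\vartheta^k\sigma|H_k|d). \tag{14}$$

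*Case $k=1$.* By (13) and Lemma 5(a),

$$|H_1|\le(5+o(1))\epsilon S,\qquad 0\le A_1\le3\epsilon^2S^2.$$

Lemma 4 gives $(J+\sigma H_1)U\ge\eta\omega/2$. The right side of (14) lies between $-C\epsilon\omega$ and $4\omega$. Comparison with multiples of $U$ yields

$$-C\epsilon B\le W_2\le(8/\eta+C\epsilon)B.$$

This is strictly inside the box, because $K\vartheta^2=80/(9\eta)$.

*Case $k\ge2$.* Put $b=K\vartheta^kB$. Then $p\le3$ and $q\le b/2$. For $k=2$, the latter follows from $q\le3\epsilon^2S^2\le d$. For $k\ge3$, it follows from $q\le|W_{k-1}|/4\le3b/8$.

Equation (13) now gives $|H_k|\le Cd$ and $H_k\ge-C\sqrt\epsilon\,d$. By Lemma 4,

$$(J+\sigma H_k)B\ge\sigma(d^2+H_k^+B),\qquad H_k^+=\max\{H_k,0\}. \tag{15}$$

Let $\varrho_k\ge0$ be the least number such that $W_k\ge-\varrho_k\vartheta^kB$. At nodes where $t\le0$,

$$-C\varrho_k\vartheta^{2k}d^2\le A_k\le C\epsilon\vartheta^kd^2.$$

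At nodes where $t>0$, we have $(r+1)(2r^2+1)\ge6r$, and hence

$$0\le\frac{A_k}{H_k}\le t\,\frac{t/2+pt+q}{3t+pt+q}\le\frac9{14}\,b.$$

The last inequality is immediate if $t\le b/2$. Otherwise it follows from $pt+q\le4t$ and $t\le b$.

Using (14) and (15), compare $V$ with multiples of $B$. This gives

$$-C(\varrho_k\vartheta^k+\epsilon)\vartheta^kB\le W_{k+1}\le\left(\tfrac9{14}K+C\epsilon\right)\vartheta^kB.$$

The upper bound is strictly inside the box because $9/14<\vartheta$.

The lower bound gives $\varrho_{k+1}\le C\vartheta^k\varrho_k+C\epsilon$, and we know that $\varrho_2\le C\epsilon$. Since $C\vartheta^k\le1/2$ after a bounded number of steps, $\varrho_k=O(\epsilon)$ uniformly in $k$. Thus $\varrho_k<\sqrt\epsilon$, as required. ∎

*Remark 2.* Resistive loads must be excluded. Take a node that injects $1+\kappa+\kappa/\tau$, where $\kappa=(1+\epsilon)^2$. Connect it to ground with conductance 1, to the master with conductance $\tau$, and to a load $\kappa/\tau$ with conductance $\kappa/\tau^2$. The limit equations are

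$$v=(1+\kappa)/v-\kappa y/v^2,\qquad y=1/v.$$

The stable solution is $v=1+\epsilon$, but the first Newton step lands on the other positive solution, $v=1$. Multiplying the powers by $\lambda$ only multiplies these solutions by $\sqrt\lambda$. By persistence, the method fails with arbitrarily large margin.

## IV. Approximated Newton Method

The feeders of Section II also show that freezing the Jacobian changes the order of the required margin.

**Theorem 2.** *There is $c'>0$ such that, for every sufficiently small $\epsilon$, some radial grid satisfying A1–A3 has deviation at most $\epsilon$ and margin at least $c'\epsilon/\log(1/\epsilon)$, and the approximated Newton method produces a negative voltage on it.*

*Proof.* We return to the notation of Section II, with $s=1-\epsilon$ and $u_j=v_j-1$. Constant factors in the deviation can be absorbed in $c'$. Let $n$ be the least positive integer with $2^n\epsilon\ge24n$, so that $2^{-n}$ is of order $\epsilon/\log(1/\epsilon)$. Take $l=n+1$ and all $\kappa_j=1/4$.

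*Margin.* A solution of (2) satisfies $v_{j-1}=\chi(v_j)$ for $j\ge2$, where $\chi(v)=v-(v^{-1}-v^{-3})/4$. On $[0.95,1]$ we have $1/3\le\chi'\le1/2$ and

$$1-\chi(v)=\tfrac12(1-v)\big(1-O(1-v)\big).$$

Starting from $v_l=0.95$, we obtain a non-singular solution with $1-v_1\ge2^{-n}/C$. Its master voltage is $v_0=v_1-\epsilon/v_1\le s-2^{-n}/C$. Lemma 1 gives the stated margin.

*Iteration.* Let $v_0=s$. The Jacobian of (2) at the flat start is non-singular. At node 1, the update is increasing on $[s,1]$, fixes 1, and maps this interval into itself. Thus $u_1^{(k)}\le0$ for all $k$.

At a node $j\ge2$, omit the index $j$ and define

$$h=s^{-2}-1,\qquad \mu=\frac{2s-1}{s^2}=1-O(\epsilon^2),\qquad \phi(v)=\frac{(v-s)^2}{vs^2}.$$

The iteration is

$$y^{(k)}=\mu-u^{(k)}/s^2+\phi(v^{(k-1)}), \tag{16}$$

$$4\big(u^{(k)}-u_{j-1}^{(k)}\big)=-h\big(y^{(k)}-y^{(k-1)}\big)+y^{(k-1)}\big(1-(v^{(k-1)})^{-2}\big), \tag{17}$$

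with $y^{(0)}=0$.

Suppose that all voltages remain positive. Write $1-v^{-2}=2u-\psi(v)$, where $\psi(v)=u^2(2v+1)/v^2\ge0$. Treating $|u|\ge4\epsilon$ and $|u|<4\epsilon$ separately gives $\phi\le\mu\psi+C\epsilon^2$. Since $u(1-v^{-2})\ge0$, equation (16) implies, for $k\ge1$,

$$y^{(k)}\big(1-(v^{(k)})^{-2}\big)\le2\mu u^{(k)}+\mu\big(\psi(v^{(k-1)})-\psi(v^{(k)})\big)+C\epsilon^2. \tag{18}$$

Let $z=1-1/n$ and $\Sigma_j=\sum_{k=1}^Tz^ku_j^{(k)}$. Multiply (17) by $z^k$ and sum over $k$. Sum its first term by parts and use $y^{(k)}\ge\mu-u^{(k)}/s^2$. Bound its second term by (18), where the differences of $\psi$ contribute at most $\psi(s)=O(\epsilon^2)$. We obtain

$$4(\Sigma_j-\Sigma_{j-1})\le\Lambda\Sigma_j-hz\mu-(2\mu-h/s^2)z^{T+1}u_j^{(T)}+Cn\epsilon^2,$$

with $\Lambda=2\mu z+h(1-z)/s^2=2-2/n+O(\epsilon)$.

Now $h\ge2\epsilon$, $n\epsilon=o(1)$ and $u_j^{(T)}>-1$. For large $T$ it follows that

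$$(4-\Lambda)\Sigma_j\le4\Sigma_{j-1}-\epsilon.$$

Since $\Sigma_1\le0$,

$$\Sigma_{n+1}\le-\frac\epsilon4\left(\frac4{4-\Lambda}\right)^n\le-\frac{2^n\epsilon}{12}.$$

This is less than $-n$, whereas positive voltages imply $\Sigma_{n+1}>-n$. Hence some voltage becomes non-positive.

For fixed $n$, each voltage iterate is a rational function of $\epsilon$ that equals 1 at $\epsilon=0$. After an arbitrarily small change of $\epsilon$, which preserves the argument above, none of them vanishes. Some voltage is then strictly negative, and by continuity this remains true for small $\tau>0$. ∎

*Remark 3.* For small $\epsilon$, Newton's method converges on these feeders by Theorem 1. Their value of $\alpha\rho$ tends to infinity as $\tau\to0$, so they are far outside the condition of [3].

## V. Numerical Example

The failure of Newton's method is already visible with three nodes. Take the path $0,1,2$ with

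$$g_{01}=1,\qquad g_{12}=5000,\qquad P_1=52.5525,\qquad P_2=-52.$$

The operating point is exactly $(1.05,1.04)$. If the powers are multiplied by $\lambda$, the power flow reduces to

$$v_1=v_2+0.0104\lambda/v_2,\qquad v_1(v_1-1)-0.5525\lambda+0.5408\lambda^2/v_2^2=0.$$

For $\lambda=1.003$, the left side of the second equation is negative at $v_2=1.014$ and positive for large $v_2$. The grid thus has deviation 5% and margin at least 0.3%.

Table I shows the iterates for $\lambda=1$. They approach the unstable solution, whose voltages look entirely normal.

**Table I. Newton iterates from flat start (rounded)**

| Iteration | $v_1$ | $v_2$ |
|---|---|---|
| 0 | 1.0000 | 1.0000 |
| 1 | 1.0060 | 0.9955 |
| 2 | 0.9973 | 0.9868 |
| 3 | 0.9988 | 0.9883 |
| 4 | 0.9989 | 0.9883 |
| Operating point | 1.0500 | 1.0400 |

## VI. Conclusions

For radial master-slave grids without resistive loads, the margin that guarantees convergence of Newton's method to the operating point is $(20/e+o(1))\epsilon^2$ as the voltage deviation $\epsilon$ tends to zero. The threshold has the same order for meshed grids. To keep its iterates positive, the approximated method needs a margin of order at least $\epsilon/\log(1/\epsilon)$.

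These are worst case results, and the extremal feeders have widely separated conductances. The constants $\epsilon_0$ and $c_*$ were not computed. The exact constant for meshed grids, an upper bound for the approximated method, and the corresponding thresholds in island operation remain open.

## Appendix: Proof of Lemma 5

### A. Bounds on the change of variables

For $k\ge2$, write $f_k=2x_k+M_k(x)$. The function $M_k$ depends only on $(x_{k-1},x_k)$ and vanishes to second order at the origin. We have $|x_k|\le\vartheta^{k/2}\|x\|$. On bounded sets where all $x_k\ge-1/2$, it follows that

$$M_k=O(\vartheta^k\|x\|^2),\qquad DM_k=O(\vartheta^k\|x\|),$$

and that the higher derivatives of any fixed order are $O(\vartheta^k)$. A vector with components $O(\vartheta^k)$ has bounded norm. Hence $f$ and its derivatives are bounded uniformly in $T$ and $\zeta$.

Admissible values of $W$ lie in a convex set $\{w:\ w_k\ge-1/4,\ \|w\|\le C\}$. For $|s-1|\le\epsilon$, the flow $\Phi$ is therefore defined on a neighborhood of this set, with $\|\Phi-w\|\le C\epsilon$ and uniformly bounded derivatives. With $\nu=\epsilon+\|w\|$, the differential equation also gives $\Phi,\partial_s\Phi,\partial_s^2\Phi=O(\nu)$.

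For $k\ge2$, variation of constants gives

$$\Phi_k=s^2w_k+R(s,w),\qquad R(s,w)=s^2\int_1^su^{-3}M_k(\Phi(u,w))\,du.$$

In particular, $R=O(\epsilon\vartheta^k)$, which proves the first assertion of the lemma. Differentiation yields

$$\partial_wR=O(\epsilon\vartheta^k\nu),\qquad \partial_w^2R=O(\epsilon\vartheta^k),$$

$$\partial_s\partial_wR=DM_k(w)+O(\epsilon\vartheta^k\nu),\qquad \tfrac12\partial_s^2R=N_k(w)+O(\epsilon\vartheta^k\nu^2), \tag{19}$$

where $N_k(w)=\frac12\big(M_k(w)+DM_k(w)f(1,w)\big)$.

In the notation of (13), we have $f_k(1,W)=pt+q$ and

$$\partial_{w_{k+1}}M_{k+1}=r^{-2}-1,\qquad \partial_{w_k}M_{k+1}=2(t-W_{k+1})/r^3.$$

Substitution gives

$$N_{k+1}(W)=A_k-H_kW_{k+1}. \tag{20}$$

Finally, (12) is equivalent to

$$\sum\gamma\hat s^{-2}\big(\Phi(\hat s,\hat W)-\Phi(s,W)-\partial_s\Phi(s,W)\,\delta s\big)=0. \tag{21}$$

### B. The first iterate

The first component of the flow is explicit:

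$$\Phi_1=\zeta(2s-1)+(w_1-\zeta)\varphi(s),\qquad \varphi(s)=s\,e^{(1-s^{-2})/2}.$$

Here $\varphi''=\varphi\,(1-s^2)/s^6$, so $|\varphi''|/2\le(1+C\epsilon)\epsilon$. The function $\varphi/s^2$ is $1+O(\epsilon^2)$ and has derivative $O(\epsilon)$. The first component of (21) is

$$\sum\gamma\hat s^{-2}\Big(\varphi(\hat s)\,\delta W_1+(W_1-\zeta)\big(\varphi(\hat s)-\varphi(s)-\varphi'(s)\delta s\big)\Big)=0.$$

Since $|W_1-\zeta|\le1+\sqrt\epsilon$, the Cauchy–Schwarz inequality gives

$$|LW_1|\le(1+o(1))\epsilon\sigma+C\epsilon\sqrt{\sigma\Gamma(W_1)}\le(1+o(1))\epsilon\sigma+\Gamma(W_1). \tag{22}$$

Put $Z=L^{-1}|LW_1|\ge|W_1|$. From $\Gamma(W_1)=2W_1LW_1-L(W_1^2)$ we get $L^{-1}\Gamma(W_1)\le2\sqrt\epsilon\,Z$. Applying $L^{-1}$ to (22) gives $Z\le(1+o(1))\epsilon S$. Together with $S\le2\log(1/\epsilon)$, this proves (a).

### C. The later iterates

Let $\Gamma(W)=\sum\gamma\|\delta W\|^2$ and

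$$\mathcal E=\sigma\nu^2+\Gamma(W)+\nu\|LW\|.$$

By (7), the term $s^2w_k$ contributes $-JW_k$ to (21). To handle $R$, separate the increment in $w$, the mixed increment and the increment in $s$. By (19),

$$\begin{aligned}
R(\hat s,\hat W)-R(s,W)-\partial_sR(s,W)\,\delta s={}&\partial_wR(s,W)\,\delta W+\delta s\,\delta\big(M_k(W)\big)+N_k(W)(\delta s)^2\\
&+O(\epsilon\vartheta^k)\big(\|\delta W\|^2+\nu^2(\delta s)^2\big).
\end{aligned}$$

Multiply by $\gamma\hat s^{-2}$ and sum. In the first term, use $\hat s^{-2}=s^{-2}+O(|\delta s|)$. That term becomes $-s^{-2}\partial_wR\,LW+O(\epsilon\vartheta^k\mathcal E)$, which is $O(\epsilon\vartheta^k\mathcal E)$. In the second term, use $\hat s^{-2}=1+O(\epsilon)$. We obtain

$$JW_k=\sigma N_k(W)+\Gamma\big(s,M_k(W)\big)+O(\epsilon\vartheta^k\mathcal E). \tag{23}$$

Equations (22) and (23) imply

$$\|LW\|\le C\big(\sigma\nu+\sqrt{\sigma\Gamma(W)}+\epsilon\mathcal E\big).$$

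Multiply by $\nu$, which is bounded, and absorb the small terms. This gives

$$\nu\|LW\|\le C\sigma\nu^2+\tfrac14\Gamma(W).$$

On the other hand,

$$\Gamma(W)=2\langle W,LW\rangle-L\|W\|^2\le2\nu\|LW\|-J\|W\|^2.$$

Hence $\Gamma(W)\le C\sigma\nu^2-2J\|W\|^2$. Since $GJ\|W\|^2=\|W\|^2\ge0$, we conclude that

$$G\mathcal E\le C\,G(\sigma\nu^2). \tag{24}$$

Every term on the right of (23) is $O(\vartheta^k\mathcal E)$. Applying $G$ proves (b).

For (c), admissibility and (a) give $\sigma\nu^2\le C\omega$. Thus $G\mathcal E\le Cd$, by (24) and Lemma 2. Taylor's formula gives

$$|L\,M_k(W)|\le C\vartheta^k\big(\nu\|LW\|+\Gamma(W)\big)\le C\vartheta^k\mathcal E.$$

On a radial grid, Lemma 3 then yields $G\Gamma(s,M_k(W))=O(\epsilon\vartheta^kd)$. Applying $G$ to (23) and using (20) proves (c). ∎
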